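\documentclass[runningheads]{llncs}
\usepackage{bm,amsmath,amssymb,xspace}

\spnewtheorem{defn}{Definition}{\bfseries}{}

\newcommand{\R}{\mathbb R}
\newcommand{\ER}{\exists\mathbb R}
\newcommand{\ip}[1]{\left\langle#1\right\rangle}
\newcommand{\rpd}{\mathsf{RPDim}}
\newcommand{\msr}{\mathsf{SgnRnk}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\revprefdim}{\textsc{RevPrefDim}\xspace}
\newcommand{\matsgnrank}{\textsc{MatSgnRnk}\xspace}

\begin{document}
\title{Matrix Sign Rank via Revealed Preference,\\ and Universality with Two Goods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Matrix Sign Rank via Revealed Preference}
\institute{}
\maketitle

\begin{abstract}
The RP dimension of a directed graph is the least number of goods with which it can be observed as a revealed preference graph. Boodaghians expressed this number through the sign rank of an associated matrix, and asked whether the two quantities are computationally equivalent. This paper strengthens his characterization to such an equivalence. Every $m\times n$ matrix over $\{+,-\}$ of sign rank $d\geq3$ gives an explicit poset of height two, on $2m+n$ elements, whose RP dimension is exactly $d$. At suitable budgets, this poset is revealed by \emph{every} regular consumer of $d$ goods, meaning one whose utility is $C^1$ and strictly quasi-concave with positive gradient. With two goods, acyclic graphs can encode any system of strict integer polynomial inequalities, again for every regular consumer. It follows that deciding whether the RP dimension is at most $d$ is $\ER$-complete for each fixed $d\geq2$, even for acyclic graphs. In contrast, the \emph{indirect} preference relations observable with two goods are exactly the preorders of order dimension at most two.
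\keywords{Revealed Preference \and Matrix Sign Rank \and Existential Theory of the Reals \and Partial Order.}
\end{abstract}

\section{Introduction}
An analyst rarely has access to a consumer's utility function, but can often see what she buys and at which prices. Each purchase shows that she ranks the chosen bundle above every cheaper one. This is the principle of \emph{revealed preference}, introduced by Samuelson~\cite{Sam38}. By Afriat's theorem~\cite{Afr67}, comparisons of this kind suffice to decide whether finitely many purchases are consistent with utility maximization. It is therefore useful to know which patterns of comparisons a market can produce.

\medskip\noindent\textbf{Revealed Preference Graphs:}
Suppose that there are $d$ goods, and that the bundle $\bm x_i$ was bought at prices $\bm p_i$, for $i=1,\dots,n$. The revealed preference graph of these observations has an edge $i\to j$ when $\ip{\bm p_i,\bm x_i}>\ip{\bm p_i,\bm x_j}$. Edges record direct preferences and paths record indirect ones. The graph of a utility maximizer is acyclic. The \emph{RP dimension} of a graph is the least number of goods with which it can occur.\bigskip

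Deb and Pai~\cite{DP14} showed that every graph occurs when there are enough goods, and that this fails when goods are few. Markets with two goods are particularly well behaved. There, rationality can be checked on pairs of observations~\cite{Rose58}, and the smallest number of observations to be discarded to restore it can be found in polynomial time~\cite{BV15}.

Boodaghians~\cite{Boo18} characterized the graphs which occur with $d$ goods. He proved that the RP dimension of $G$ is one less than the sign rank of the signed adjacency matrix of $G$, once a top and a bottom vertex have been added. These matrices are special: their zero diagonal ties each row to a column, and rationality restricts them further. So the characterization might have been using only an easy case of sign rank. Indeed, he showed that a poset occurs with two goods exactly when its order dimension is at most two, which is easy to test. He left open whether RP dimension is \textsf{NP}-hard to compute, and whether it is equivalent to the sign rank of arbitrary matrices over $\{+,-\}$.

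\bigskip\noindent\textbf{Question:} Does revealed preference capture all of sign rank? Does it still do so for a rational consumer, or for one whose utility is given in advance?\bigskip

\subsubsection*{Summary of the results.}
We answer these questions affirmatively. From a matrix over $\{+,-\}$ of sign rank $d\geq3$ we construct a poset of height two whose RP dimension is exactly $d$. Every regular consumer of $d$ goods, for instance a Cobb--Douglas consumer, reveals this poset at suitable budgets.

With two goods posets are too simple for such a reduction, and a different construction is needed. We prove a universality theorem: the positive solutions of any system of strict integer polynomial inequalities can be read off exactly from the two-good realizations of an acyclic graph. This too holds for every regular consumer.

Together these results settle both open problems of~\cite{Boo18}. For every fixed $d\geq2$, recognizing the graphs that occur with $d$ goods is complete for $\ER$, the class of problems reducible to the existential theory of the reals. Thus, unless $\textsf{NP}=\ER$, sign rank cannot be replaced by a criterion with short, efficiently checkable certificates, even for a rational consumer of two goods. We also characterize the indirect relations that occur with two goods, and determine which pairs of RP dimension and order dimension a poset can have.

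Our constructions draw on earlier work in geometry. Universality theorems begin with Mn\"ev~\cite{Mne88}; see also Shor~\cite{Sho91}. The closest relatives of our two-good theorem are the results of Hoffmann and Merckx~\cite{HM18} on point sets with a prescribed order of slopes, and of Klost and Mulzer~\cite{KM17} on transmission graphs of segments and sectors. Neither is used in the proof. Two devices in Section~\ref{sec:converse}, doubling each hyperplane and magnifying a smooth convex surface until it looks flat, are familiar from geometric recognition problems~\cite{MM13,BEKMW23}. The additional difficulty here is that each vertex carries both a point and a hyperplane, every pair of vertices is constrained, and the consumer decides where the point lies on the hyperplane.

\section{Model, Preliminaries, and Summary of Results}\label{sec:model}
Graphs are finite, directed and loopless. A poset is identified with the graph having an edge $i\to j$ whenever $i\succ j$. Its \emph{height} is the number of elements in a longest chain, and its \emph{order dimension} is the least number of total orders whose intersection it is~\cite{DM41,Tro92}.

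\begin{defn}[RP realization and RP dimension]\label{def:rp}
A family of pairs $(\bm p_i,\bm x_i)\in\R^d_{>0}\times\R^d_{>0}$, one for each vertex, \emph{realizes $G$ with $d$ goods} if, for all $i\neq j$, the number $\ip{\bm p_i,\bm x_i-\bm x_j}$ is positive when $i\to j$ and negative otherwise. The least such $d\geq1$ is $\rpd(G)$. The problem of computing it is \revprefdim.
\end{defn}

A realization with $d$ goods gives one with $d+1$, by adding a good which is always bought in the same quantity.

It is convenient to scale the last price to $1$ and write $\bm x_i=(\bm u_i,h_i)$ and $\bm p_i=(-\bm a_i,1)$. The $i$-th budget hyperplane is then the graph of the affine function $f_i(\bm u)=h_i+\ip{\bm a_i,\bm u-\bm u_i}$ on $\R^{d-1}$, and
\begin{equation}\label{eq:gap}
\ip{\bm p_i,\bm x_i-\bm x_j}=f_i(\bm u_j)-h_j .
\end{equation}
In this form positivity can be ignored. Given arbitrary triples $(\bm u_i,h_i,\bm a_i)$, replace them by $(\bm u_i,\,h_i-K\ip{\bm 1,\bm u_i},\,\bm a_i-K\bm 1)$ for large $K$, and then translate all bundles. Prices and bundles become positive, and~\eqref{eq:gap} is unchanged. The other conventions in Definition~\ref{def:rp} are equally harmless.

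\begin{lemma}\label{lem:ties}
For $d\geq2$, the same graphs are realizable with $d$ goods if we allow arbitrary real bundles and non-zero non-negative price vectors, and count a tie $\ip{\bm p_i,\bm x_i-\bm x_j}=0$ as a non-edge.
\end{lemma}
\begin{proof}
Multiply prices by $I+\bm 1\bm 1^{\mathsf T}$ and bundles by its inverse. This makes prices positive and preserves inner products, so we may pass to triples. The substitutions
\[
(\bm u,h,\bm a)\mapsto(\bm u,\,h+\tfrac\epsilon2\|\bm u\|^2,\,\bm a+\epsilon\bm u),\qquad
(\bm u,h,\bm a)\mapsto(\bm u+\epsilon\bm a,\,h+\tfrac\epsilon2\|\bm a\|^2,\,\bm a)
\]
decrease~\eqref{eq:gap} by $\frac\epsilon2\|\bm u_i-\bm u_j\|^2$ and $\frac\epsilon2\|\bm a_i-\bm a_j\|^2$ respectively. Apply them in turn with small $\epsilon>0$. Ties now remain only between identical triples. Move the repeated bundles slightly apart along their common hyperplane, and apply the first substitution again.\qed
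\end{proof}

\begin{defn}[Sign rank]
For a matrix $S$ over $\{+,-,0\}$, $\msr(S)$ is the least rank of a real matrix whose entries have the signs in $S$. The problem of computing it is \matsgnrank. A \emph{$\pm$ matrix} is one with no zero entry.
\end{defn}

Let $G^+$ be $G$ together with a new vertex having an edge to all other vertices, and a new vertex having an edge from all other vertices. Let $M(G^+)$ have $0$ on the diagonal, $+$ on edges and $-$ elsewhere. The main theorem of~\cite{Boo18} is
\begin{equation}\label{eq:boo}
\rpd(G)=\msr(M(G^+))-1 .
\end{equation}

\begin{defn}[Regular consumer]
A \emph{regular consumer of $d$ goods} is a strictly quasi-concave $C^1$ function $U:\R^d_{>0}\to\R$ whose partial derivatives are all positive. A pair $(\bm p,\bm x)$ is an \emph{observation of $U$} if $\bm p$ is a positive multiple of $\nabla U(\bm x)$. The consumer \emph{generates} $G$ if some family of her observations realizes $G$.
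\end{defn}

An example is $U(\bm x)=\sum_k\log x_k$. We need two standard facts of consumer theory. The first says that in an observation $(\bm p,\bm x)$, the bundle $\bm x$ is the unique best one costing at most $\mu=\ip{\bm p,\bm x}$. We then write $\bm x=X(\bm p,\mu)$.

\begin{lemma}\label{lem:demand}
Let $U$ be a regular consumer.
\begin{enumerate}
\item[(a)] If $(\bm p,\bm x)$ is an observation, $\bm z\neq\bm x$ and $U(\bm z)\geq U(\bm x)$, then $\ip{\bm p,\bm x-\bm z}<0$.
\item[(b)] The function $X$ has an open domain and is continuous.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Quasi-concavity gives $\ip{\bm p,\bm z'-\bm x}\geq0$ whenever $U(\bm z')\geq U(\bm x)$. The midpoint of $\bm x$ and $\bm z$ has utility greater than $U(\bm x)$, so this inequality holds on a neighbourhood of the midpoint. It is therefore strict at the midpoint.

(b) Let $B$ be a small closed ball around $\bm x=X(\bm p,\mu)$. For $(\bm p',\mu')\to(\bm p,\mu)$, maximize $U$ on $\{\bm z\in B:\ip{\bm p',\bm z}=\mu'\}$. These sets contain points tending to $\bm x$. Hence any limit point $\bm z$ of the maximizers has $U(\bm z)\geq U(\bm x)$ and $\ip{\bm p,\bm z}=\mu$, and equals $\bm x$ by~(a). So the maximizers tend to $\bm x$ and are eventually interior to $B$. By Lagrange's condition they then equal $X(\bm p',\mu')$.\qed
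\end{proof}

\subsection{Results}
For a $\pm$ matrix $T$, let $Q(T)$ be the poset on the rows and columns of $T$ in which row $i$ is above column $j$ when $T_{ij}=+$, with no other relations. Given an $m\times n$ $\pm$ matrix $S$, first negate columns so that its first row is all $+$. This does not change the sign rank. Then let $P(S)$ be the poset $Q(T)$, where $T$ consists of the rows of $S$ and the rows of $-S$. It has $2m+n$ elements. Our first result is a converse to~\eqref{eq:boo}.

\begin{theorem}\label{thm:converse}
For every $\pm$ matrix $S$ and every $d\geq3$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\msr(S)\leq d$;
\item[(ii)] $\rpd(P(S))\leq d$;
\item[(iii)] every regular consumer of $d$ goods generates $P(S)$.
\end{enumerate}
Moreover, $\rpd(P(S))=\msr(S)$ whenever $\msr(S)\geq3$.
\end{theorem}

The lower bound comes from subtracting the budget functions of opposite rows, which eliminates one coordinate. For the upper bound, we place the columns on one indifference surface and the rows close to a higher one.

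To state the second result, define a \emph{program} to be an arithmetic circuit with inputs $t_1,\dots,t_k$, the constant $1$, and binary gates $+$ and $\times$, together with a list of comparisons $\alpha<\beta$ between its nodes. Its \emph{size} is the number of nodes and comparisons. Its \emph{solution set} consists of the $\bm t\in\R^k_{>0}$ which satisfy all comparisons. Every finite system of strict integer polynomial inequalities in positive variables can be written this way. For a strictly monotone triple $u=(u_1,u_2,u_3)$ of reals, put
\[
\rho(u)=\frac{u_3-u_2}{u_2-u_1}>0 .
\]
In a two-good realization, $u_I$ denotes the quantities of the first good bought at an ordered triple $I$ of vertices.

\begin{theorem}\label{thm:universal}
Given a program of size $s$ with solution set $W\subseteq\R^k_{>0}$, one can construct in polynomial time an acyclic graph $G$ on $O(s)$ vertices, and triples of vertices $I_1,\dots,I_k$, with the following properties.
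\begin{enumerate}
\item[(a)] In every two-good realization of $G$, each $u_{I_\ell}$ is strictly monotone and $(\rho(u_{I_1}),\dots,\rho(u_{I_k}))\in W$.
\item[(b)] For every $\bm t\in W$, every regular consumer of two goods has observations which realize $G$ and satisfy $(\rho(u_{I_1}),\dots,\rho(u_{I_k}))=\bm t$.
\end{enumerate}
\end{theorem}

The proof rests on a configuration of three bundles and three budget lines which compares a ratio of quantity differences with a ratio of price differences. Such comparisons suffice to simulate arithmetic. The two theorems have the following consequences.

\begin{theorem}\label{thm:complexity}
\begin{enumerate}
\item[(a)] \revprefdim is polynomial-time equivalent to \matsgnrank on $\pm$ matrices.
\item[(b)] For every fixed $d\geq2$, deciding whether $\rpd(G)\leq d$ is $\ER$-complete, even for acyclic $G$. For $d\geq3$ this holds even for posets of height two.
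\item[(c)] For every fixed regular consumer of $d\geq2$ goods, deciding whether she generates a given graph is $\ER$-hard.
\item[(d)] Every $n$-vertex graph of RP dimension at most $2$ has an integer two-good realization with $2^{O(n)}$ bits. For infinitely many $n$, some acyclic such graph needs $2^{\Omega(n)}$ bits in every integer two-good realization.
\end{enumerate}
\end{theorem}

Finally we turn to orders. The \emph{indirect relation} of $G$ is the preorder in which $i\succeq j$ if there is a directed path, possibly empty, from $i$ to $j$. The order dimension of a preorder is that of the poset of its equivalence classes.

\begin{theorem}\label{thm:orders}
\begin{enumerate}
\item[(a)] A finite preorder is the indirect relation of a graph of RP dimension at most $2$ if and only if its order dimension is at most $2$.
\item[(b)] For all $3\leq d\leq k$, some poset has RP dimension $d$ and order dimension $k$.
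\end{enumerate}
\end{theorem}

In~\cite{Boo18}, part~(a) is proved for graphs which are themselves posets, and part~(b) for $d=3$. It is also shown there that a poset of order dimension $k$ has RP dimension between $\min\{k,3\}$ and $k$. Part~(b) shows that every value in this range occurs.

\section{Sign Rank as RP Dimension -- Proof of Theorem~\ref{thm:converse}}\label{sec:converse}
A \emph{halfspace representation} of a $\pm$ matrix $T$ in $\R^e$ consists of points $\bm r_j\in\R^e$ and affine functions $g_i$ such that $g_i(\bm r_j)$ has sign $T_{ij}$ for all $i,j$. We begin with the well-known link between this notion and sign rank.

\begin{lemma}\label{lem:affine}
Let $S$ be a $\pm$ matrix whose first row is all $+$, and let $d\geq1$. Then $\msr(S)\leq d$ if and only if $S$ has a halfspace representation in $\R^{d-1}$.
\end{lemma}
\begin{proof}
The matrix $(g_i(\bm r_j))$ of such a representation has rank at most $d$. Conversely, take a real matrix of rank at most $d$ with signs $S$, and scale its columns by positive factors so that the first row is $\bm 1$. Choose $d-1$ further vectors which span the row space together with $\bm 1$, and let $\bm r_j$ list their $j$-th entries. Each row is then an affine function of $\bm r_j$.\qed
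\end{proof}

\begin{lemma}\label{lem:lower}
$\msr(S)\leq\rpd(P(S))$.
\end{lemma}
\begin{proof}
Take a realization of $P(S)$ with $d$ goods. Let $f_i^+$ and $f_i^-$ be the budget functions of the $i$-th rows of $S$ and $-S$, and let $(\bm u_j,h_j)$ be the bundle of column $j$. If $S_{ij}=+$, then $f_i^+(\bm u_j)>h_j>f_i^-(\bm u_j)$ by~\eqref{eq:gap}. If $S_{ij}=-$, both inequalities are reversed. So the points $\bm u_j$ and the functions $f_i^+-f_i^-$ represent $S$ in $\R^{d-1}$, and Lemma~\ref{lem:affine} applies.\qed
\end{proof}

\begin{lemma}\label{lem:upper}
Let $d\geq3$. If $T$ has a halfspace representation in $\R^{d-1}$, then every regular consumer $U$ of $d$ goods generates $Q(T)$.
\end{lemma}
\begin{proof}
Fix a bundle $\bm y$, let $\bm q=\nabla U(\bm y)$, and identify $\R^{d-1}$ with $\bm q^\perp$. Since $d-1\geq2$, after a small perturbation and a positive scaling of each $g_i$ we may assume that the $\bm r_j$ are distinct, and that $g_i(\bm r)=\ip{\bm e_i,\bm r}+b_i$ for distinct unit vectors $\bm e_i\in\bm q^\perp$.

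We first find budgets through $\bm y$, tilted in the directions $\bm e_i$, which all give the same utility. For some $s_0>0$, Lemma~\ref{lem:demand}(b) gives continuous curves
\[
\bm\gamma_i(s)=X\bigl(\bm q-s\bm e_i,\ \ip{\bm q-s\bm e_i,\bm y}\bigr),\qquad 0\leq s\leq s_0,
\]
with $\bm\gamma_i(0)=\bm y$. We have $\bm\gamma_i(s_0)\neq\bm y$, since $\bm q-s_0\bm e_i$ is not parallel to $\bm q$. As the two bundles cost the same at these prices, Lemma~\ref{lem:demand}(a) gives $U(\bm\gamma_i(s_0))>U(\bm y)$. Choose $c$ with $U(\bm y)<c<\min_iU(\bm\gamma_i(s_0))$. By the intermediate value theorem there are $s_i>0$ with $U(\bm\gamma_i(s_i))=c$.

Put $\bm p_i=\bm q-s_i\bm e_i$ and $\bm x_i=\bm\gamma_i(s_i)$. No two of the $\bm p_i$ are parallel, so the $\bm x_i$ are distinct. They have equal utility, so
\begin{equation}\label{eq:rows}
\ip{\bm p_i,\bm x_i-\bm x_{i'}}<0\qquad\text{for }i\neq i'.
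\end{equation}

Now let $\delta>0$ tend to $0$. The indifference surface through $\bm y$ is a $C^1$ hypersurface with tangent space $\bm q^\perp$ at $\bm y$. It therefore contains points $\bm z_j=\bm y+\delta\bm r_j+o(\delta)$. Give column $j$ the observation $(\nabla U(\bm z_j),\bm z_j)$. Give row $i$ the observation $(\bm p_i,\bm x_i')$, where
\[
\bm x_i'=X\bigl(\bm p_i,\ \ip{\bm p_i,\bm y}+\delta s_ib_i\bigr)\longrightarrow\bm x_i .
\]
For small $\delta$ there is no edge between rows, by~\eqref{eq:rows} and continuity. The $\bm z_j$ are distinct and have utility $U(\bm y)$, while the $\bm x_i'$ have greater utility. By Lemma~\ref{lem:demand}(a), at the prices of a column every other bundle is strictly more expensive than its own, so no edge leaves a column. Finally,
\[
\ip{\bm p_i,\bm x_i'-\bm z_j}=\delta s_ib_i-\delta\ip{\bm p_i,\bm r_j}+o(\delta)=\delta s_i\,g_i(\bm r_j)+o(\delta),
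\]
which has sign $T_{ij}$ for small $\delta$. These observations realize $Q(T)$.\qed
\end{proof}

We can now conclude. Suppose (i) holds. By Lemma~\ref{lem:affine}, $S$ has a halfspace representation in $\R^{d-1}$, and the functions $-g_i$ represent $-S$ on the same points. Lemma~\ref{lem:upper} then gives (iii). Clearly (iii) implies (ii), and (ii) implies (i) by Lemma~\ref{lem:lower}. If $\msr(S)\geq3$, taking $d=\msr(S)$ gives $\rpd(P(S))\leq\msr(S)$, and Lemma~\ref{lem:lower} gives equality. This proves Theorem~\ref{thm:converse}.

\section{Universality with Two Goods -- Proof of Theorem~\ref{thm:universal}}\label{sec:universal}
We translate a program into comparisons of ratios, these into a matrix, and the matrix into a graph.

A \emph{ratio system} has real unknowns $z_1<\dots<z_N$. A \emph{term} is an expression $\rho(z_I)^{\sigma}$, where $I$ is an increasing triple of indices and $\sigma\in\{1,-1\}$. Each constraint says that one term is less than another. Note that the reciprocal of a term is a term.

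\begin{lemma}\label{lem:arith}
Given a program of size $s$ with solution set $W$, one can construct in polynomial time a ratio system with $O(s)$ unknowns, with $O(s)$ constraints and at least one, and triples $I_1,\dots,I_k$, such that
\[
W=\{(\rho(z_{I_1}),\dots,\rho(z_{I_k})):z\text{ solves the system}\}.
\]
\end{lemma}
\begin{proof}
Write $\alpha\circ\beta=\alpha(1+\beta)$. For positive $\alpha$ and $\beta$,
\[
\alpha\beta=\bigl((\alpha\circ\beta)^{-1}\circ\beta^{-1}\bigr)^{-1},\qquad
\alpha+\beta=\alpha\circ(\beta\alpha^{-1}).
\]
At the cost of a constant factor in size, we may thus assume that the only gates are $\circ$ and inversion. All nodes take positive values.

We go through the nodes in order and attach two terms $\lo(v)$ and $\hi(v)$ to each node $v$. New unknowns are introduced in groups, each placed after all earlier ones. Every term lies within one group, and $\rho$ is invariant under translation, so the order between groups imposes no restriction on the terms.
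\begin{itemize}
\item For the input $t_\ell$, take a new triple $I_\ell$ and set $\lo=\hi=\rho(z_{I_\ell})$.
\item For the constant $1$, take a new triple with ratio $\theta$. Impose $\theta<\theta^{-1}$, and set $\lo=\theta$ and $\hi=\theta^{-1}$.
\item For $v=\alpha^{-1}$, set $\lo(v)=\hi(\alpha)^{-1}$ and $\hi(v)=\lo(\alpha)^{-1}$.
\item For $v=\alpha\circ\beta$, take four new unknowns $y_1<y_2<y_3<y_4$. The terms $A=\rho(y_1,y_2,y_3)$ and $B=\rho(y_2,y_3,y_4)$ can take any pair of positive values, and $\rho(y_1,y_2,y_4)=A\circ B$. Impose $A<\lo(\alpha)$ and $B<\lo(\beta)$, and set $\lo(v)=A\circ B$. With four more unknowns and the corresponding terms $A',B'$, impose $\hi(\alpha)<A'$ and $\hi(\beta)<B'$, and set $\hi(v)=A'\circ B'$.
\end{itemize}
For each comparison $\alpha<\beta$ of the program, impose $\hi(\alpha)<\lo(\beta)$.

Given a solution $z$, evaluate the program at $t_\ell=\rho(z_{I_\ell})$. Since $\circ$ is increasing in both arguments, induction gives $\lo(v)\leq v\leq\hi(v)$ at every node. Hence all comparisons hold and $\bm t\in W$.

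Conversely, let $\bm t\in W$ and $0<\eta<1$. Choose $\rho(z_{I_\ell})=t_\ell$ and $\theta=1-\eta$. At each $\circ$ gate choose
\[
(A,B)=(1-\eta)\bigl(\lo(\alpha),\lo(\beta)\bigr),\qquad (A',B')=(1+\eta)\bigl(\hi(\alpha),\hi(\beta)\bigr).
\]
The constraints of the constant and of the gates hold. As $\eta\to0$, both $\lo(v)$ and $\hi(v)$ tend to the value of $v$, so the remaining constraints hold for small $\eta$.\qed
\end{proof}

For the next step, the order of the rows and columns of a matrix matters.

\begin{defn}[Ordered realization]
An \emph{ordered realization} of an $m\times n$ $\pm$ matrix $T$ consists of points $(u_j,h_j)$ with abscissae $u_1<\dots<u_n$, and lines $f_i(u)=a_iu+b_i$ with slopes $a_1<\dots<a_m$, such that $f_i(u_j)-h_j$ has sign $T_{ij}$. A \emph{crossing} in $T$ is a choice of rows $i<i'$ and columns $j<j'$ with $T_{ij}=T_{i'j'}=+$ and $T_{ij'}=T_{i'j}=-$.
\end{defn}

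For any points and lines, ordered or not, the numbers $A_{ij}=f_i(u_j)-h_j$ satisfy
\begin{equation}\label{eq:monge}
A_{ij}+A_{i'j'}-A_{ij'}-A_{i'j}=(a_{i'}-a_i)(u_{j'}-u_j).
\end{equation}

\begin{lemma}\label{lem:triangle}
For all $\sigma,\tau\in\{1,-1\}$ there is a $3\times3$ $\pm$ matrix $\Delta^{\sigma,\tau}$, containing a crossing, with the following property. For any increasing triples $u$ and $a$, it has an ordered realization with abscissae $u$ and slopes $a$ if and only if $\rho(u)^\sigma<\rho(a)^\tau$.
\end{lemma}
\begin{proof}
Let
\[
\Delta^{1,1}=\begin{pmatrix}+&-&+\\+&-&-\\-&+&+\end{pmatrix}.
\]
Whatever the $b_i$ and $h_j$ are, the sum
\begin{equation}\label{eq:hexagon}
A_{32}-A_{31}+A_{21}-A_{23}+A_{13}-A_{12}
\end{equation}
equals $\Sigma:=(a_3-a_2)(u_2-u_1)-(a_2-a_1)(u_3-u_2)$. In an ordered realization all six summands are positive. Hence $\Sigma>0$, which says exactly that $\rho(u)<\rho(a)$.

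Conversely, let $\Sigma>0$. The six off-diagonal positions form a cycle in the bipartite graph of rows and columns. Following this cycle, we can choose the $b_i$ and $h_j$ one at a time so that five of the summands in~\eqref{eq:hexagon} equal $\Sigma/6$. The sixth then does too, so the off-diagonal signs are correct. By~\eqref{eq:monge}, so are the diagonal ones:
\begin{align*}
A_{11}&>A_{13}+A_{21}-A_{23}>0,\\
A_{22}&<A_{12}+A_{23}-A_{13}<0,\\
A_{33}&>A_{13}+A_{32}-A_{12}>0 .
\end{align*}

The other three matrices are obtained by symmetry. The map $(u,h)\mapsto(-u,-h)$ negates all signs, reverses the order of the columns, inverts $\rho(u)$ and keeps the slopes. The map $(u,h)\mapsto(u,-h)$ negates all signs, reverses the order of the rows, inverts $\rho(a)$ and keeps the abscissae. Both operations take crossings to crossings, and $\Delta^{1,1}$ has a crossing in rows $2,3$ and columns $1,2$.\qed
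\end{proof}

Moving such a triangle vertically changes neither its abscissae nor its slopes. We can therefore stack many triangles far apart, so that all signs between them are known in advance, while they still interact through the two orders.

\begin{lemma}\label{lem:stack}
Given a ratio system with $N$ unknowns and $C\geq1$ constraints, one can construct in polynomial time a $\pm$ matrix $T$ with $O(N+C)$ rows and columns, which contains a crossing and has $N$ marked columns. A tuple $z$ solves the system if and only if it is the tuple of marked abscissae in some ordered realization of $T$.
\end{lemma}
\begin{proof}
Introduce further unknowns $w_1<\dots<w_{3C}$, split into consecutive triples, one for each constraint. Replace the constraint $\rho(z_I)^\sigma<\rho(z_J)^\tau$, whose triple is $K$, by
\[
\rho(z_I)^\sigma<\rho(w_K)\qquad\text{and}\qquad\rho(z_J)^{-\tau}<\rho(w_K)^{-1}.
\]
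The values $\rho(w_K)$ can be chosen freely, so the set of feasible $z$ is unchanged. We now have $2C$ constraints, each of the form $\rho(z_I)^\sigma<\rho(w_K)^\tau$.

The rows and columns of $T$ are divided into blocks $0,1,\dots,2C$. Block $0$ has a marked column for each $z_j$ and a marked row for each $w_i$, and all its entries are $+$. For $\ell\geq1$, block $\ell$ is a copy of the matrix $\Delta^{\sigma,\tau}$ of the $\ell$-th constraint. The entry in a row of block $\ell$ and a column of block $\ell'\neq\ell$ is $+$ if $\ell>\ell'$, and $-$ otherwise.

To order the columns, attach the three columns of a block, in order, to the three marked columns indexed by $I$. Each marked column forms a consecutive group with the columns attached to it, and the groups follow the order of the unknowns. Relative to their marked columns, the three columns are placed
\[
(\text{after},\text{before},\text{after})\ \text{ if }\sigma=1,\qquad
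(\text{before},\text{after},\text{before})\ \text{ if }\sigma=-1 .
\]
Likewise attach the three rows to the marked rows indexed by $K$, and place them
\[
(\text{before},\text{after},\text{before})\ \text{ if }\tau=1,\qquad
(\text{after},\text{before},\text{after})\ \text{ if }\tau=-1 .
\]
Columns or rows on the same side of the same marked one are ordered arbitrarily. Each block keeps its internal order, so $T$ contains a crossing.

Take an ordered realization of $T$, with marked abscissae $z$ and marked slopes $w$. Let $u$ and $a$ be the abscissae and slopes of a block $\ell\geq1$. On increasing triples, $\rho$ increases in its first and third arguments and decreases in its second. The placement rules and Lemma~\ref{lem:triangle} thus give
\[
\rho(z_I)^\sigma<\rho(u)^\sigma<\rho(a)^\tau<\rho(w_K)^\tau ,
\]
so $(z,w)$ is a solution.

Conversely, let $(z,w)$ be a solution. Give the marked columns abscissae $z$ and the marked rows slopes $w$. Give the other columns and rows values very close to those of their marked ones, in the prescribed order. By continuity, $\rho(u)^\sigma<\rho(a)^\tau$ holds in each block $\ell\geq1$, so Lemma~\ref{lem:triangle} realizes that block. Block $0$ is realized by taking its lines high enough. Now raise all points and lines of block $\ell$ by $\ell H$. For large $H$ the signs between different blocks are also correct.\qed
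\end{proof}

A graph does not come with an order on quantities or prices. The last step enforces these orders by additional vertices, and fits the configuration to the given consumer.

\begin{lemma}\label{lem:graph}
Given an $m\times n$ $\pm$ matrix $T$ with a crossing, one can construct in polynomial time an acyclic graph $G$ on $O(m+n)$ vertices, including the columns of $T$, with the following properties.
\begin{enumerate}
\item[(a)] In every two-good realization of $G$, the first-good quantities of the columns of $T$, or their negatives, are the abscissae of an ordered realization of $T$.
\item[(b)] For every ordered realization of $T$, with abscissae $u_j$, every regular consumer of two goods has observations realizing $G$ in which column $j$ has first-good quantity $y_1+\delta u_j$, for some constants $y_1$ and $\delta>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
We extend $T$ to a matrix $\widehat T$. For $1\leq k<m$, add a column $R_k$ which has $+$ in row $i$ exactly when $i>k$, and a column $L_k$ with the opposite signs in these rows. Then, for $1\leq k<n$, add a row $E_k$ which has $+$ in column $j$ exactly when $j>k$, has $+$ in every column $R_\ell$, and has $-$ in every column $L_\ell$. Add also the opposite row $D_k$. Order the rows and the columns as
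\begin{gather*}
D_1,\dots,D_{n-1},\ 1,\dots,m,\ E_1,\dots,E_{n-1}\qquad\text{and}\\
L_1,\dots,L_{m-1},\ 1,\dots,n,\ R_1,\dots,R_{m-1}.
\end{gather*}
The vertices of $G$ are the rows and columns of $\widehat T$. There is an edge from each row to every later row, from each column to every later column, and from a row to a column when their entry is $+$. If the rows are listed before the columns, all edges point forward. So $G$ is acyclic.

(a) Write a realization of $G$ in the form~\eqref{eq:gap}. The budget lines of the rows and the bundles of the columns have the signs prescribed by $\widehat T$. We must show that those belonging to $T$ are correctly ordered.

The affine function $f_{E_k}-f_{D_k}$ is negative at $u_1,\dots,u_k$ and positive at $u_{k+1},\dots,u_n$. In particular $u_1\neq u_n$. Negating all abscissae and slopes if necessary, assume $u_1<u_n$. Each of these functions is then increasing, so $u_k<u_{k+1}$ for every $k$.

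Next, for a row $i$ of $T$, the number
\[
\bigl(f_i(u_{R_k})-h_{R_k}\bigr)-\bigl(f_i(u_{L_k})-h_{L_k}\bigr)=a_i(u_{R_k}-u_{L_k})-(h_{R_k}-h_{L_k})
\]
is negative for $i\leq k$ and positive for $i>k$. It is an affine function of $a_i$, so by the same argument $a_1,\dots,a_m$ is strictly monotone. At a crossing the left side of~\eqref{eq:monge} is positive, so the slopes are increasing.

(b) We first extend the given realization to $\widehat T$. Choose $\alpha_k\in(a_k,a_{k+1})$. Put $R_k$ at $(H,\alpha_kH)$ and $L_k$ at $(-H,-\alpha_kH)$. For large $H$, their signs in row $i$ are those of $a_i-\alpha_k$ and $\alpha_k-a_i$, as required. Then choose $\beta_k\in(u_k,u_{k+1})$, and give $E_k$ and $D_k$ the lines $H'(u-\beta_k)$ and $-H'(u-\beta_k)$. For large $H'$ all signs are correct, and the abscissae and slopes are weakly increasing. A small perturbation of the new points and lines makes them strictly increasing. From now on, $i$ and $j$ range over all rows and columns of $\widehat T$.

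Let $U$ be a regular consumer. Fix an observation $(\bm q,\bm y)$ with $\bm q=(q_1,1)$. For a fixed small $\kappa>0$, let $\bm p=(q_1+\kappa,1)$ and $\bm x=X(\bm p,\ip{\bm p,\bm y})$. Describe a bundle $\bm z$ by the coordinates
\[
u=z_1-y_1,\qquad h=\ip{\bm p,\bm z-\bm y}.
\]
At prices $(p_1-a,1)$ the cost of $\bm z-\bm y$ is $h-au$. So the budget lines at these prices have slope $a$, and~\eqref{eq:gap} holds in the new coordinates. The bundle $\bm y$ is $(0,0)$ and its budget line has slope $\kappa$. The bundle $\bm x$ is $(-c,0)$ for some $c$, and its budget line is $h=0$. Since $\bm p$ and $\bm q$ are not parallel, $\bm x\neq\bm y$. Lemma~\ref{lem:demand}(a) gives first $U(\bm x)>U(\bm y)$, and then $0<\ip{\bm q,\bm x-\bm y}=\kappa c$. Hence $c>0$.

Let $\delta>0$ tend to $0$. Give column $j$ the observation whose bundle is $(\delta u_j,\delta^2h_j)$. Since $U$ is $C^1$, its budget line has slope $\kappa+o(1)$. Give row $i$ the observation whose budget line is $h=\delta a_iu+\delta^2b_i$. By Lemma~\ref{lem:demand}(b) this observation exists, and its bundle lies on that line with abscissa $-c+o(1)$. The quantity~\eqref{eq:gap} takes the following values:
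\[
\begin{array}{l@{\qquad}l}
\text{from row $i$ to column $j$:}&\delta^2(a_iu_j+b_i-h_j),\\[2pt]
\text{from row $i$ to row $i'$:}&\delta c\,(a_{i'}-a_i)+o(\delta),\\[2pt]
\text{from column $j$ to column $j'$:}&\delta\kappa\,(u_{j'}-u_j)+o(\delta),\\[2pt]
\text{from column $j$ to row $i$:}&-\kappa c+o(1).
\end{array}
\]
For small $\delta$ these have exactly the signs required by $G$. The first-good quantity of column $j$ is $y_1+\delta u_j$.\qed
\end{proof}

Theorem~\ref{thm:universal} follows by applying Lemmas~\ref{lem:arith}, \ref{lem:stack} and~\ref{lem:graph} in turn, and regarding each $I_\ell$ as a triple of marked columns. The ratios are preserved in the last step because $\rho$ is invariant under every invertible affine map of the line.

\section{The Complexity of RP Dimension -- Proof of Theorem~\ref{thm:complexity}}\label{sec:complexity}
We use the following known results.
\begin{enumerate}
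\item[(F1)] For $r\leq2$, one can decide in polynomial time whether a matrix has sign rank at most $r$~\cite[Theorem~1.3]{BK15}.
\item[(F2)] It is $\ER$-complete to decide whether a system of strict polynomial inequalities with integer coefficients has a real solution~\cite{SS17}; see also~\cite[Proposition~3.5]{Mat14}.
\item[(F3)] For each fixed $e\geq2$, it is $\ER$-complete to decide whether the vertices of a hypergraph can be placed in $\R^e$ so that every hyperedge is the set of vertices in some halfspace~\cite{TGS95}; see~\cite[Theorem~1]{BEKMW23} for this formulation and a full proof.
\item[(F4)] A non-empty set in $\R^N$ defined by a conjunction of strict inequalities of degree at most $2$, with bounded integer coefficients, contains a rational point with $2^{O(N)}$ bits~\cite[Theorem~13.15]{BPR03}; see also~\cite[Section~3]{Mat14}.
\end{enumerate}

\begin{proof}[of Theorem~\ref{thm:complexity}]
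(a) Given a $\pm$ matrix $S$, use (F1) to find its sign rank if this is at most $2$. Otherwise it equals $\rpd(P(S))$ by Theorem~\ref{thm:converse}. The reverse reduction is from~\cite{Boo18}: apply~\eqref{eq:boo}, and replace each row of $M(G^+)$ by two copies in which its single zero becomes $+$ and $-$. This preserves the sign rank. Indeed, the copies are obtained from the row by adding small multiples of another row, and the row is recovered as a positive combination of the copies.

(b) and (c) Definition~\ref{def:rp} is a system of polynomial inequalities, so the problem in (b) lies in $\ER$. For hardness we construct graphs which are generated by every regular consumer of $d$ goods in a yes-instance, and have RP dimension greater than $d$ in a no-instance. This proves both parts.

For $d\geq3$, take an instance of (F3) with $e=d-1$. Let $S$ be its $\pm$ incidence matrix, with a row for each hyperedge and an extra first row of $+$ entries. By small perturbations, the instance is a yes-instance exactly when $S$ has a halfspace representation in $\R^{d-1}$. By Lemma~\ref{lem:affine} and Theorem~\ref{thm:converse}, the poset $P(S)$ is as required.

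For $d=2$, take an instance of (F2) and compute its polynomials by a circuit of polynomial size. Represent each variable as a difference of two positive inputs, the constant $1$ as $(1+1)-1$, and each intermediate value as a difference $\alpha-\beta$ of two nodes. Sums are taken componentwise, negation swaps the two nodes, and
\[
(\alpha-\beta)(\alpha'-\beta')=(\alpha\alpha'+\beta\beta')-(\alpha\beta'+\beta\alpha').
\]
An inequality $\alpha-\beta>0$ becomes the comparison $\beta<\alpha$. We obtain a program whose solution set is non-empty exactly when the instance is solvable. The graph given by Theorem~\ref{thm:universal} is as required.

(d) For the upper bound, apply (F4) to Definition~\ref{def:rp}, which has $4n$ variables, and clear denominators. For the lower bound, square $1+1$ repeatedly, as in~\cite{GPS90,MM13}, to express $2^{2^s}<t_1$ by a program of size $O(s)$. Theorem~\ref{thm:universal} gives an acyclic graph on $O(s)$ vertices which is realizable with two goods. In any such realization with integer bundles, $\rho(u_{I_1})>2^{2^s}$, and the denominator of this ratio is a non-zero integer. So some quantity exceeds $2^{2^s}$.\qed
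\end{proof}

\section{Indirect Preference and Order Dimension -- Proof of Theorem~\ref{thm:orders}}\label{sec:orders}
As in~\cite{Boo18}, we orient incomparable pairs by the quantity of the first good. The following observation extends that argument from posets to arbitrary graphs.

\begin{lemma}\label{lem:between}
Consider a two-good realization with distinct abscissae. If $i\succeq k$ and $u_j$ lies strictly between $u_i$ and $u_k$, then $i\succeq j$ or $j\succeq k$.
\end{lemma}
\begin{proof}
Take a path from $i$ to $k$. If it visits $j$, we are done. Otherwise it has an edge $v\to v'$ with $u_j$ strictly between $u_v$ and $u_{v'}$. If $v\to j$, then $i\succeq j$. If not, $\bm x_j$ lies above the budget line of $v$. The segment from $\bm x_v$ to $\bm x_{v'}$ lies weakly below that line, so it passes below $\bm x_j$. One of its endpoints therefore lies below the budget line of $j$. Thus $j\to v$ or $j\to v'$, and $j\succeq k$.\qed
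\end{proof}

\begin{proof}[of Theorem~\ref{thm:orders}]
(a) Perturb a two-good realization so that the abscissae are distinct, and choose one vertex from each equivalence class of $\succeq$. Orient each incomparable pair of chosen vertices by increasing abscissa. Suppose $u_i<u_j<u_k$, and $j$ is incomparable to both $i$ and $k$. By Lemma~\ref{lem:between}, neither $i\succeq k$ nor $k\succeq i$. So the orientation is transitive. A poset whose incomparability graph has a transitive orientation has order dimension at most $2$~\cite{DM41}.

Conversely, suppose that the poset of classes has order dimension at most $2$. By~\cite[Theorem~2]{Boo18}, RP dimension is at most order dimension, so this poset has a two-good realization. Replace the triple $(u,h,a)$ of each class by triples $(u+t,\ h+at-t^2,\ a-2t)$, with a different small $t$ for each member. Relations between different classes are unchanged. Between two members with parameters $t$ and $t'$, the quantity~\eqref{eq:gap} is $(t-t')^2>0$. The resulting graph has the given preorder as its indirect relation.

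(b) Let $B_d$ be the poset of all subsets of $\{1,\dots,d\}$. It has order dimension $d$, so $\rpd(B_d)\leq d$. Take a realization with $D$ goods, and let $(\bm u_j,h_j)$ be the bundle of $\{j\}$. If $j\in I$, and $\bar I$ is the complement of $I$, then $f_I(\bm u_j)\geq h_j>f_{\bar I}(\bm u_j)$. So for every $I$, the affine function $f_I-f_{\bar I}$ is positive at $\bm u_j$ for $j\in I$ and negative for $j\notin I$. This rules out an affine dependence among $\bm u_1,\dots,\bm u_d$, as we see by taking $I$ to be the set of its positive coefficients. These points lie in $\R^{D-1}$, so $D\geq d$. Hence $\rpd(B_d)=d$.

The standard poset $S_k$ has order dimension $k$ and RP dimension $3$~\cite[Section~4]{Boo18}. Form a poset by placing every element of $S_k$ above every element of $B_d$. Its order dimension is $\max\{d,k\}=k$, as total orders realizing the two parts can be concatenated. Its RP dimension is at least $d$, because it contains $B_d$. To realize it with $d$ goods, realize the two parts separately in the form~\eqref{eq:gap}, and add a large constant to all the heights $h_i$ of $S_k$.\qed
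\end{proof}

Part~(a) gives a polynomial-time test, since transitive orientability can be tested in polynomial time. With any fixed $d\geq3$ goods the corresponding problem is $\ER$-hard. This follows from Theorem~\ref{thm:complexity}(b), because a poset of height two is the indirect relation of no graph other than itself.

\section{Further Work}
The graphs in Theorems~\ref{thm:converse} and~\ref{thm:universal} do not distinguish between regular consumers: either all of them generate the graph, or no data with that many goods realize it. We have not shown this for general acyclic graphs.

\bigskip\noindent\textbf{Graphs of a Fixed Consumer.} For an arbitrary poset of height two, fixing the consumer costs at most one extra good. Such a poset is $Q(T)$ for some $T$, and a realization with $d\geq2$ goods is itself a halfspace representation of $T$ in $\R^d$. By Lemma~\ref{lem:upper}, every regular consumer of $d+1$ goods generates it. We do not know whether there is a function $F$ such that every acyclic graph of RP dimension $d$ is generated by a Cobb--Douglas consumer of $F(d)$ goods.

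\end{document}
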